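# FIRMLY METRIC OPERATORS AND A CHARACTERIZATION OF HILBERT SPACES BY THE PROXIMAL POINT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal point algorithm for the metric resolvent $(I+\lambda J^{-1}A)^{-1}$ of a maximal monotone operator $A$ which has a zero. We first give a method for joining finite proximal sequences, and next construct closed monotone orbits. With these tools we prove that an infinite dimensional, uniformly convex and uniformly smooth Banach space is a Hilbert space if and only if the algorithm is always bounded. The step sizes may be any fixed sequence with $\inf\lambda_n>0$ and $\lambda_n=o(\lambda_1+\dots+\lambda_n)$. For such step sizes, the algorithm converges in every smooth and strictly convex plane, but it can be unbounded in seven dimensional spaces arbitrarily close to Euclidean space. In $L^p[0,1]$, $1<p<\infty$, $p\ne2$, with step sizes that are also bounded above, it can be unbounded for a compact linear operator.

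*2020 Mathematics Subject Classification*: 47H05, 47J25, 46C15.

*Key words and phrases*: Maximal monotone operator, Metric resolvent, Firmly metric operator, Proximal point algorithm, Duality mapping.

## 1. Introduction

Let $E$ be a uniformly convex and uniformly smooth real Banach space with duality mapping $J$, and let $A:E\to2^{E^*}$ be maximal monotone. For $x\in E$ and $\lambda>0$, exactly one point $z$ satisfies
$$0\in J(z-x)+\lambda Az.$$
The mapping $J_\lambda:x\mapsto z$ is the *metric resolvent* of $A$; see Brezis, Crandall and Pazy [3]. For $A=\partial f$, the point $J_\lambda x$ minimizes $f(z)+\|z-x\|^2/(2\lambda)$. The proximal point algorithm is
$$x_n=J_{\lambda_n}x_{n-1},\qquad n=1,2,\dots. \tag{1.1}$$
Rockafellar [17] proved that in a Hilbert space $\{x_n\}$ converges weakly to a zero of $A$, provided that a zero exists and $\inf\lambda_n>0$. Güler [5] showed that the convergence need not be strong.

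In a Banach space the Hilbert space resolvent has four counterparts, which are compared by Takahashi [19] and by Takahashi and Yao [20]. For the accretive, the relative and the generalized resolvent, a suitable distance from the iterates to each zero is nonincreasing, so the iterates are bounded. Weak convergence is known for the first of these [8], and for the other two when $J$ is weakly sequentially continuous [7, 6].

The remaining one is the metric resolvent. It led Takahashi and Yao [20] to the class of *firmly metric* operators, which satisfy
$$\langle Tx-Ty,\ J(x-Tx)-J(y-Ty)\rangle\ge0 \tag{1.2}$$
for all $x,y$. These are the mappings of type (P) in [1]. Convergence theorems for metric resolvents have been obtained by modifying (1.1), for instance with the hybrid method of Ohsawa and Takahashi [13]; see also [2]. Ohta and Sturm [14] showed that the related gradient flows need not be contractive. To our knowledge, it has not been determined in which spaces Rockafellar's theorem holds for (1.1) itself.

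We answer this question for infinite dimensional $E$ and step sizes satisfying
$$\inf_n\lambda_n>0,\qquad \frac{\lambda_n}{\lambda_1+\dots+\lambda_n}\to0. \tag{1.3}$$
This includes constant and polynomially growing step sizes. The answer is that Rockafellar's theorem holds only in Hilbert spaces. In every other such space, however close to a Hilbert space, (1.1) is unbounded for some $A$ which has a zero (Theorem 5.2). Further, under (1.3) we prove convergence in dimension two and give unbounded sequences in dimension seven (Theorems 6.1 and 6.2). In $L^p[0,1]$, $p\neq2$, with bounded step sizes, a compact linear operator suffices, even for Mann's iteration (Theorem 6.3).

The mechanism is as follows. Along a closed orbit of $x'=-J^{-1}w$, the velocity has mean zero. If $J$ is not linear, the values of $w$ may nevertheless all lie in an open half space. Such an orbit leaves room in the monotonicity inequality for a slow drift away from the zeros of $A$. The idea of prescribing an orbit first and extending the operator afterwards goes back to Genel and Lindenstrauss [4]. The construction of curves from their Gram kernels is in the spirit of von Neumann and Schoenberg [12].

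## 2. Preliminaries

All spaces are real. Unless stated otherwise, $E$ is uniformly convex and uniformly smooth. Then $J$ is a homogeneous, strictly monotone homeomorphism of $E$ onto $E^*$, and $J^{-1}$ is the gradient of $\frac12\|\cdot\|^2$ on $E^*$; see [18]. The duality mapping of a subspace $Y$ is $J_Yy=(Jy)|_Y$. Hilbert space norms are written $|\cdot|$. The mean of a $2\pi$-periodic function $f$ is written $\overline f$. Put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2.$$
We use the following known results.

**Theorem 2.1** (Kamimura and Takahashi [9]). *If $\{x_n\}$, $\{y_n\}$ are bounded in $E$ and $\phi(x_n,y_n)\to0$, then $\|x_n-y_n\|\to0$.*

**Theorem 2.2** (Rockafellar [16]). *If $B:E\to2^{E^*}$ is maximal monotone and $h:E\to\mathbb R$ is continuous and convex, then $B+\partial h$ is maximal monotone.*

**Theorem 2.3** (see [15, Theorem 25.7]). *If differentiable convex functions on $\mathbb R^d$ converge pointwise to a differentiable convex function, then their gradients converge uniformly on bounded sets.*

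**Theorem 2.4** (Dvoretzky, Milman; see [11]). *Let $d\in\mathbb N$ and $\varepsilon>0$.*

(1) *Every infinite dimensional Banach space contains a $(1+\varepsilon)$-isomorphic copy of $\ell_2^d$.*

(2) *There is $n$ such that every $1$-Lipschitz real function on the unit sphere of $\ell_2^n$ has oscillation less than $\varepsilon$ on the unit sphere of some $d$-dimensional subspace.*

For any sequence $x_0,x_1,\dots$, we write
$$w_n=J(x_{n-1}-x_n)/\lambda_n,\qquad\text{so that}\qquad x_n=x_{n-1}-\lambda_nJ^{-1}w_n. \tag{2.1}$$
Then (1.1) means $w_n\in Ax_n$, and in this case we call $\{x_n\}$ a *proximal sequence* of $A$. By Zorn's lemma, if
$$\{(x_n,w_n):n\ge1\}\cup\{(z,0)\} \tag{2.2}$$
is a monotone set, then $\{x_n\}$ is a proximal sequence of a maximal monotone operator having the zero $z$.

**Lemma 2.5.** *For a proximal sequence, $\{\|w_n\|\}$ is nonincreasing. If $\{x_n\}$ is bounded and $\inf\lambda_n>0$, then $w_n\to0$.*

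*Proof.* Put $u_n=J^{-1}w_n$. Monotonicity gives $\|w_{n+1}\|^2\le\langle u_{n+1},w_n\rangle$. Hence $\|w_n\|$ decreases to some $c\geq0$, and
$$\phi(u_{n+1},u_n)\le\|w_n\|^2-\|w_{n+1}\|^2\to0.$$
By Theorem 2.1, $u_{n+1}-u_n\to0$. So, for each $m$,
$$\liminf_{n\to\infty}\langle x_n-x_{n+m},w_n\rangle=\liminf_{n\to\infty}\sum_{i=1}^m\lambda_{n+i}\langle u_{n+i},w_n\rangle\ge mc^2\inf_n\lambda_n.$$
If $\{x_n\}$ is bounded, the left side is bounded independently of $m$. Therefore $c=0$. ∎

## 3. Chains and Arcs

In this section $\dim E\ge2$, and $\{\lambda_n\}$ is a fixed sequence satisfying (1.3). We say that $E$ has *property* (B) if every proximal sequence of every maximal monotone operator having a zero is bounded.

A finite sequence $x_0,\dots,x_n$, $n\geq 1$, is called a *chain* if $w_1,\dots,w_n$ are nonzero and
$$\langle x_i-x_j,w_i-w_j\rangle>0,\qquad1\le i<j\le n.$$
It is *terminal* if, in addition, $\langle x_j-x_n,w_j\rangle>0$ for $1\le j<n$. Any two distinct points form a terminal chain. We give three ways of prolonging a chain.

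**Lemma 3.1.** *Let $x_0,\dots,x_n$ be a terminal chain, $\ell\in E^*\setminus\{0\}$ and $\delta>0$. Then it extends to a terminal chain $x_0,\dots,x_m$ such that $\|x_m-x_n\|<\delta$ and $w_m$ is a positive multiple of $\ell$.*

*Proof.* Suppose that $v\in E^*$ and $\langle J^{-1}v,w_n\rangle>0$. Put $w_{n+1}=\varepsilon v$ and define $x_{n+1}$ by (2.1). For small $\varepsilon>0$,
$$\langle x_n-x_{n+1},w_n-w_{n+1}\rangle=\varepsilon\lambda_{n+1}\langle J^{-1}v,w_n-\varepsilon v\rangle>0,$$
and $\langle x_n-x_{n+1},w_n\rangle>0$. The inequalities involving an index $j<n$ hold by continuity. So we obtain a terminal chain.

Now join $w_n$ to $\ell$ by a path in $E^*\setminus\{0\}$. By uniform continuity, it contains points $v_0=w_n,v_1,\dots,v_k=\ell$ with $\langle J^{-1}v_{i+1},v_i\rangle>0$. Repeating the step $k$ times proves the lemma. ∎

**Lemma 3.2.** *Suppose that $E$ has property* (B). *Let $x_0,\dots,x_n$ be a chain and let $z$ satisfy $\langle x_j-z,w_j\rangle>0$ for $1\le j\le n$. Then the chain extends to a terminal chain which ends at $z$.*

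*Proof.* Put $h(x)=\|x-z\|+\frac12\|x-z\|^2$. For small $\delta>0$, the set
$$\{(x_j,w_j-\delta\nabla h(x_j)):1\le j\le n\}\cup\{(z,0)\}$$
is monotone. Let $B$ be a maximal monotone extension and put $A=B+\delta\partial h$. Then $A$ is maximal monotone and strictly monotone, and $0\in Az$. Moreover,
$$\langle x-z,v\rangle\ge\delta\|x-z\|\qquad(v\in Ax). \tag{3.1}$$
The proximal sequence of $A$ from $x_0$ continues the chain, and it is bounded by (B). Lemma 2.5 and (3.1) show that it reaches $z$. Let $m>n$ be the first index after $n$ with $x_m=z$. Then $w_1,\dots,w_m\ne0$.

The points $x_1,\dots,x_m$ are distinct. Indeed, suppose that $x_i=x_j$ with $1\leq i<j\le m$. Strict monotonicity for the indices $j$ and $i+1$ gives $\langle J^{-1}w_{i+1},w_j-w_{i+1}\rangle>0$. So $\|w_j\|>\|w_{i+1}\|$, contrary to Lemma 2.5. Thus $x_0,\dots,x_m$ is a chain, and it is terminal by (3.1). ∎

Let $Y$ be a finite dimensional, smooth and strictly convex space. A pair $(x,w)$ is called an *arc* in $Y$ if $w:[0,T]\to Y^*$ is Lipschitz, $x(0)=0$, $x'=-J_Y^{-1}w$, and for some $c>0$
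$$\langle x(t)-x(s),w(t)-w(s)\rangle\ge c|t-s|^2,\qquad s,t\in[0,T]. \tag{3.2}$$
If we only have $x'(t)=-\nu(t)J_Y^{-1}w(t)$ with a positive continuous function $\nu$, then a change of parameter produces an arc.

**Lemma 3.3.** *Let $x_0,\dots,x_n$ be a terminal chain, let $(x,w)$ be an arc in a subspace $Y$ of $E$, and let $z\in Y$ and $\mu>0$. Suppose that, for all $t\in[0,T]$,*

(a) *$\langle x'(t),w_n\rangle<0$ and $\langle z,w_n\rangle<0$;*

(b) *$\langle x(t),w_j\rangle$ and $\langle z,w_j\rangle$ are less than $\langle x_j-x_n,w_j\rangle$ for $1\le j<n$;*

(c) *$\langle x(t)-z,w(t)\rangle>\mu$.*

*For $\varepsilon>0$, put $t_n=0$ and $t_j=\varepsilon(\lambda_{n+1}+\dots+\lambda_j)$ for $j>n$. Let $m$ be the last index with $t_m\le T$, and define*
$$x_j=x_{j-1}+\varepsilon\lambda_jx'(t_j),\qquad n<j\le m.$$
*Then, for all small $\varepsilon$, $x_0,\dots,x_m$ is a chain and*
$$\langle x_j-x_n-z,w_j\rangle>\varepsilon\mu,\qquad1\le j\le m. \tag{3.3}$$
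*Further, $t_m\to T$ and $x_m\to x_n+x(T)$ as $\varepsilon\to0$.*

*Proof.* By (1.3), $\max_{n<j\le m+1}\varepsilon\lambda_j\to0$ as $\varepsilon\to0$. Since $x'$ is uniformly continuous,
$$\|x_j-x_i-(x(t_j)-x(t_i))\|\le o(1)(t_j-t_i),\qquad n\le i<j\le m, \tag{3.4}$$
uniformly in $i,j$. This proves the last assertion. For $j>n$, we have $x_j-x_n\in Y$, $w_j|_Y=\varepsilon w(t_j)$ and $0<\|w_j\|=O(\varepsilon)$.

If $n<i<j$, then (3.2), (3.4) and the Lipschitz property of $w$ give
$$\langle x_i-x_j,w_i-w_j\rangle\ge\varepsilon(c-o(1))(t_j-t_i)^2>0.$$
If $i=n<j$, then (a) gives a constant $c'>0$ with
$$\langle x_n-x_j,w_n-w_j\rangle\ge(c'-O(\varepsilon))t_j>0.$$
If $i<n<j$, then $\langle x_i-x_j,w_i-w_j\rangle=\langle x_i-x_n-x(t_j),w_i\rangle+o(1)$, which is positive by (b) and compactness. So we have a chain.

For $j\le n$, the left side of (3.3) is a fixed positive number by (a) and (b). For $j>n$, (3.3) follows from (c) and (3.4). ∎

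## 4. Closed Monotone Orbits

In this section, $F$ is a two dimensional subspace of $E$ whose norm is not Euclidean, and $E_0$ is a closed infinite dimensional subspace with $F\cap E_0=\{0\}$. We begin with a standard consequence of Theorem 2.4.

**Lemma 4.1.** *There is a function $N$ on $F\times[0,\infty)$, with $N(a,0)=\|a\|$ and $N(0,1)=1$, which has the following property. For each $d$, $N(a,|y|)$ is a norm on $F\times\ell_2^d$, and there are linear mappings $T_i:\ell_2^d\to E_0$ such that $\|a+T_iy\|\to N(a,|y|)$ uniformly on bounded sets.*

*Proof.* Let $K=\{(a,s):s\ge0,\ \|a\|+s=1\}$, with the sum metric, and take a finite $1/i$-net of $K$. Apply Theorem 2.4 (1), and then Theorem 2.4 (2) once for each point of the net. This gives $T_i:\ell_2^i\to E_0$ with $|y|\le\|T_iy\|\le(1+1/i)|y|$ such that, for every $(a,s)\in K$, the function $y\mapsto\|a+sT_iy\|$ has oscillation at most $5/i$ on the unit sphere.

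Let $e_1$ be the first unit vector. The functions $\|a+sT_ie_1\|$ are $2$-Lipschitz and uniformly bounded on $K$. They have a common positive lower bound, because $F+E_0$ is a topological direct sum. Let $N$ be the uniform limit of a subsequence, extended by homogeneity, and restrict the $T_i$ to $\ell_2^d$. ∎

Denote this normed space by $M_d$. It embeds almost isometrically in $E$, so it is smooth and strictly convex. By symmetry and convexity, $N(a,|y|)\ge\max\{\|a\|,|y|\}$.

The dual norm has the form $N^*(\xi,|\eta|)$, where $N^*$ does not depend on $d$. It is smooth and strictly convex, and $N^*(\xi,0)=\|\xi\|$. Hence the dual unit ball is
$$\{(\xi,\eta):\|\xi\|\le1,\ |\eta|\le r(\xi)\},$$
where $r$ is even and strictly concave. It is positive and $C^1$ on the open unit ball $D$ of $F^*$, and it tends to $0$ at the boundary. Put
$$g=-r^2/2,\qquad G=\nabla g:D\to F.$$
Then $\langle G(\xi),\xi\rangle\ge0$. The mapping $G$ is not linear on $D$, for otherwise $r^2$ would be quadratic and $D$ would be an ellipse.

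If $\xi\in D$ and $|\eta|=r(\xi)$, then $(G(\xi),\eta)$ is an outer normal to the dual unit sphere at $(\xi,\eta)$. By homogeneity, whenever $\eta\ne0$,
$$J_{M_d}^{-1}(\xi,\eta)\ \text{ is a positive multiple of }\ (\hat G(\xi,|\eta|),\eta), \tag{4.1}$$
where $\hat G(\xi,s)=N^*(\xi,s)\,G(\xi/N^*(\xi,s))$. The mapping $\hat G$ is continuous for $s>0$, and $\hat G(\xi,r(\xi))=G(\xi)$.

**Lemma 4.2.** *There is $e\in D$ such that*

(1) *$G(se)=sG(e)$ for $|s|\le1$;*

(2) *$G$ is not affine on any neighborhood of $e$;*

(3) *$b=0$ is a strict local minimizer of $\Phi(b)=\overline{g(e\cos t+b)}$.*

*Proof.* If $G$ is not affine near $0$, take $e=0$. Otherwise $G$ agrees near $0$ with a linear mapping $L$, which is positive definite because $g$ has a strict minimum at $0$. Let $\rho\in(0,1)$ be the largest number such that $G=L$ on $\rho D$. If $G$ were affine near every point of norm $\rho$, then it would equal $L$ there, and compactness would allow us to increase $\rho$. So some $e$ with $\|e\|=\rho$ satisfies (1) and (2).

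By (1), $\Phi(b)-\Phi(0)$ is the mean of
$$g(\xi+b)-g(\xi)-\langle G(\xi),b\rangle,\qquad\xi=e\cos t.$$
This equals $\frac12\langle Lb,b\rangle$ outside a set of $t\in[0,2\pi]$ whose measure tends to $0$ with $b$. For all $t$, it is at least $-\frac12\langle\nabla r(\xi),b\rangle^2$, since $0<r(\xi+b)\le r(\xi)+\langle\nabla r(\xi),b\rangle$. This proves (3). ∎

**Lemma 4.3.** *There are even trigonometric polynomials $\xi:\mathbb R\to D$, arbitrarily close to $e\cos t$ in the $C^2$ norm, such that $\overline{G(\xi)}=0$ and $\overline\xi\ne0$.*

*Proof.* Put $\xi^0(t)=e\cos t$. Let $U$ be a small open ball about $0$ in the space of even, $2\pi$-periodic $C^2$ functions $\zeta:\mathbb R\to F^*$ with mean zero. We claim that $\overline{G(\xi^0+\zeta)}\ne0$ for some $\zeta\in U$. Suppose not.

Choose a smooth even real function $\chi$ with $\chi(t+\pi)=-\chi(t)$ and $\chi=1$ on $[-1,1]$. Let $\omega$ be an even mollifier on $F^*$ with small support, and put $G_\omega=G*\omega$. For $\zeta\in\frac12U$,
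$$\int_0^{2\pi}\int_{F^*}G\big(\xi^0(t)+\zeta(t)+\chi(t)b\big)\,\omega(b)\,db\,dt=0.$$
Where $\chi=\pm1$, the inner integral is $G_\omega(\xi^0+\zeta)$. So we may differentiate in any even, mean zero direction supported where $\chi=\pm1$. Let the direction tend to $(\delta_0-\delta_\pi)v$, where $v\in F^*$ and $\delta_t$ is the point mass at $t$. We get
$$DG_\omega(e+\zeta(0))=DG_\omega(-e+\zeta(\pi)).$$
Taking $\zeta=\frac12(\cos t+\cos2t)b$, we obtain $DG_\omega(e+b)=DG_\omega(-e)$ for all $b$ in a ball which does not depend on $\omega$. Hence $G_\omega$, and in the limit $G$, is affine near $e$. This contradicts Lemma 4.2 (2).

By approximation, we may take $\zeta$ in the claim to be a trigonometric polynomial. By Lemma 4.2 (3), if $U$ is small, then $b\mapsto\overline{g(\xi^0+\zeta+b)}$ has a local minimizer $b$ as close to $0$ as we please. Then $\xi=\xi^0+\zeta+b$ satisfies $\overline{G(\xi)}=0$. By the choice of $\zeta$, we have $\overline\xi=b\ne0$. ∎

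Next, we complete such a loop to a closed monotone orbit. A subscript $(m)$ denotes the $m$-th Fejér mean of a periodic function.

**Theorem 4.4.** *There are a trigonometric polynomial $\xi:\mathbb R\to D$, a continuous $2\pi$-periodic curve $\eta^1$ in a Hilbert space and $\kappa>0$ such that, with $a=G(\xi)$,*

(1) *$\xi$ is even, $\overline\xi\ne0$, $\overline a=0$ and $\overline{\eta^1}=0$;*

(2) *$|\eta^1(t)|^2+\kappa=r(\xi(t))^2$ for all $t$;*

(3) *for every $m$, if $W=(\xi_{(m)},\eta^1_{(m)})$ and $X'=-(a_{(m)},\eta^1_{(m)})$, then*
$$\langle X(t)-X(s),W(t)-W(s)\rangle=0\quad\text{for all }s,t.$$

*Proof.* Take $\xi=\sum_{k\geq0}\xi_k\cos kt$ as in Lemma 4.3. Let $\sum_{l\ge1}a_l\cos lt$ be the Fourier series of $a$. For $k,l\ge1$, put $\gamma_{kl}=\langle a_l,\xi_k\rangle$. For $k\ne l$, define
$$P_{kl}=\frac{l^2\gamma_{lk}-k^2\gamma_{kl}}{k^2-l^2},\qquad Q_{kl}=\frac{kl(\gamma_{lk}-\gamma_{kl})}{k^2-l^2}.$$
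Put $s_k=\sum_{l\ne k}(|P_{kl}|+|Q_{kl}|)$ and
$$P_{kk}=s_k+\gamma_{kk}^-,\qquad Q_{kk}=s_k+\gamma_{kk}^+,$$
where $\gamma^\pm=\max\{\pm\gamma,0\}$. The matrices $P$ and $Q$ are symmetric, and direct substitution gives
$$k(\gamma_{kl}+P_{kl})=lQ_{kl},\qquad k,l\ge1. \tag{4.2}$$
For $k\neq l$, we have $|P_{kl}|+|Q_{kl}|\le(k|\gamma_{kl}|+l|\gamma_{lk}|)/|k-l|$. So the Schwarz inequality gives
$$\sum_ks_k\le4\sum_{k\ge1}k\|\xi_k\|\Big(\sum_{l\ne k}\|a_l\|^2\Big)^{1/2}<\infty. \tag{4.3}$$
Thus the entries of $P$ and $Q$ are absolutely summable. Both matrices are diagonally dominant, and hence positive semidefinite.

Choose vectors $p_k,q_k$ in a Hilbert space with $\langle p_k,p_l\rangle=P_{kl}$, $\langle q_k,q_l\rangle=Q_{kl}$ and $\langle p_k,q_l\rangle=0$. The series
$$\eta^1(t)=\sum_{k\ge1}(p_k\cos kt+q_k\sin kt)$$
converges uniformly, by the absolute summability.

To prove (3), we may assume that $X$ has mean zero and replace $W$ by $\tilde W=W-\overline W$. If $f_k$ are the Fejér weights, then
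$$\langle X(s),\tilde W(t)\rangle=\sum_{k,l\geq1}\frac{f_kf_l}{l}\big[Q_{kl}\cos ls\,\sin kt-(\gamma_{kl}+P_{kl})\sin ls\,\cos kt\big].$$
By (4.2), this is antisymmetric in $(s,t)$, and (3) follows.

Dividing (3) by $(t-s)^2$ and letting $s\to t$, we get
$$\langle a_{(m)},\xi_{(m)}'\rangle+\tfrac12\big(|\eta^1_{(m)}|^2\big)'=0.$$
Integrate and let $m\to\infty$. It follows that $g(\xi)+\frac12|\eta^1|^2$ is constant, which is (2) with some real $\kappa$.

It remains to arrange that $\kappa>0$. Let $\xi\to e\cos t$ in $C^2$. Then $a\to G(e)\cos t$ uniformly, by Lemma 4.2 (1). Bessel's inequality gives
$$\sum_{k\ge2}k\|\xi_k\|\to0,\qquad\sum_{l\ge2}\|a_l\|^2\to0.$$
Also $\xi_1\to e$, $a_1\to G(e)$ and $\gamma_{11}\to\langle G(e),e\rangle\ge0$. From (4.3),
$$|\eta^1(0)|^2=\sum_{k,l}P_{kl}\le2\sum_ks_k+\sum_k\gamma_{kk}^-\to0.$$
So $\kappa\to r(e)^2>0$, and it suffices to take $\xi$ close to $e\cos t$. ∎

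## 5. Characterization Theorems

We first add a slow drift to the closed orbit and transfer the result to $E$.

**Lemma 5.1.** *Let $E$ be infinite dimensional and let $F$ be a two dimensional subspace which is not Euclidean. Let $f_1,\dots,f_n\in E^*$, let $\ell\in E^*\setminus\{0\}$ vanish on $F$, and let $\delta,R>0$. Then there are a finite dimensional subspace $Y$ of $E$, an arc $(x,w)$ in $Y$ on some interval $[0,T]$, and $z\in Y$ such that, for all $t$ and $j$,*

(1) *$\langle x'(t),\ell\rangle<0$ and $\langle z,\ell\rangle<0$;*

(2) *$\langle x(t)-z,w(t)\rangle>0$;*

(3) *$\|z\|<\delta$ and $|\langle x(t),f_j\rangle|<\delta$;*

(4) *$\|x(T)\|>R$.*

*Proof.* Let $E_0$ be the intersection of a closed complement of $F$ with the kernels of $\ell,f_1,\dots,f_n$. Apply Section 4 to $F$ and $E_0$. Take $\xi,a,\eta^1,\kappa$ from Theorem 4.4, and write $\xi=\sum_{k=0}^{k_0}\xi_k\cos kt$ with $k_0\ge1$.

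*Step 1: the drift.* Let $0<\sigma^2\le\kappa/2$. Put $T=\sigma^{-2}$, $\theta(t)=(t/T)^2$ and $\beta^2=(\kappa-\sigma^2)/k_0$. For $t\in[0,T]$, define
$$\eta^2(t)=\beta(\cos kt,\sin kt)_{k=1}^{k_0}\in\ell_2^{2k_0},\qquad\eta^3(t)=\sigma(\cos\theta(t),\sin\theta(t))\in\ell_2^2.$$
Let $\eta=(\eta^1,\eta^2,\eta^3)$ in the orthogonal sum. Then $|\eta|=r(\xi)$. Put
$$w^0=(\xi,\eta),\qquad x^0(t)=-\int_0^t(a,\eta)\,ds.$$
Let $\ell_0$ be the first coordinate functional of the last summand $\ell_2^2$, and let $h$ be the corresponding unit vector.

The first three components of $x^0$ are periodic and bounded independently of $\sigma$. The last component $y^3$ satisfies $|y^3|\le\sigma T$. Hence $|\langle x^0,w^0\rangle|\le C_1$, with $C_1$ independent of $\sigma$.

Choose $v_F\in F$ with $\langle v_F,\xi_0\rangle=1$, and put
$$v=\big(v_F,\ 0,\ -\beta^{-1}(\langle v_F,\xi_k\rangle,0)_{k=1}^{k_0},\ 0\big).$$
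Then $\langle v,w^0(t)\rangle=1$ for all $t$. Put $z^0=-(C_1+1)v-h$. Since $\cos\theta>1/2$, we have
$$\langle x^0-z^0,w^0\rangle>0,\quad\ell_0\big((x^0)'\big)<0,\quad\ell_0(z^0)<0,\quad|\ell_0(x^0(T))|>\frac1{2\sigma}. \tag{5.1}$$
The norms of $z^0$ and of the $F$-component of $x^0$ are bounded independently of $\sigma$.

*Step 2: strict monotonicity.* Define $x^m,w^m$ in the same way as $x^0,w^0$, with $a,\xi,\eta^1$ replaced by their $m$-th Fejér means. Write $w^m=(\xi_{(m)},\eta_m)$. Then $x^m\to x^0$ in $C^1$ and $w^m\to w^0$ uniformly.

In the pairing $\langle x^m(t)-x^m(s),w^m(t)-w^m(s)\rangle$, the first two components together contribute zero, by Theorem 4.4 (3). So does the third, which is a uniform rotation in each of its planes. Thus, for $s<t$, the pairing equals
$$\Gamma(s,t)=\sigma^2\int_0^{t-s}\big[\cos(\theta(s+\tau)-\theta(s))-\cos(\theta(t)-\theta(t-\tau))\big]\,d\tau.$$
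This is positive, because $\theta$ is increasing and strictly convex with values in $[0,1]$.

Put $\rho(t)=1-\varepsilon t$. For $s<t$,
$$\langle x^m(t)-x^m(s),\ \rho(t)w^m(t)-\rho(s)w^m(s)\rangle=\rho(t)\Gamma(s,t)+\varepsilon(t-s)\langle x^m(s)-x^m(t),w^m(s)\rangle. \tag{5.2}$$
We have $-\langle(x^0)',w^0\rangle=\langle a,\xi\rangle+r(\xi)^2>0$. So there are $c_0,\tau_0>0$ such that, for all large $m$, the last pairing in (5.2) is at least $c_0(t-s)$ when $t-s\le\tau_0$. For $t-s\ge\tau_0$, that pairing is uniformly bounded and $\Gamma$ has a positive minimum. Hence we can fix $\varepsilon\in(0,1/T)$ and $c>0$ such that (5.2) is at least $2c(t-s)^2$ for all $s<t$ and all large $m$.

Now put
$$\hat a_m=\hat G(\xi_{(m)},|\eta_m|),\qquad\hat x^m(t)=-\int_0^t(\hat a_m,\eta_m)\,ds.$$
Both $\hat a_m$ and $a_{(m)}$ tend uniformly to $a$, and the Lipschitz constants of $\rho\xi_{(m)}$ are bounded. Only the $F$-component of $x^m$ has been changed. Therefore replacing $x^m$ by $\hat x^m$ changes (5.2) by $o(1)(t-s)^2$.

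Fix a large $m$. Then $(\hat x^m,\rho w^m)$ satisfies (3.2), and with $z^0$ it satisfies (5.1). The curve $\hat x^m$ and the point $z^0$ lie in some $M_d$, and $\rho w^m$ is a smooth curve in $M_d^*$. By (4.1), a change of parameter turns the pair into an arc $(\hat x,\hat w)$ in $M_d$.

*Step 3: transfer to $E$.* Choose $b\in E$ with $\langle b,\ell\rangle=1$. Take $T_i$ from Lemma 4.1 and define
$$S_i:M_d\to E,\qquad S_i(a',y)=a'+T_iy+i^{-1}\ell_0(y)b.$$
For large $i$, $\|S_i\cdot\|$ is a smooth and strictly convex norm on $F\times\ell_2^d$. These norms converge to the norm of $M_d$. Let $J_i$ be their duality mappings. Theorem 2.3, applied to the squares of the dual norms, shows that
$$\hat x_i(t)=-\int_0^tJ_i^{-1}\hat w\,ds$$
converges to $\hat x$ in $C^1$. Since $\hat w$ is Lipschitz, $(\hat x_i,\hat w)$ satisfies (3.2) for large $i$. It also satisfies (5.1) with $z^0$.

Its image under $S_i$ is an arc $(x,w)$ in $Y=S_iM_d$. Put $z=S_iz^0$. Since $\ell\circ S_i=\ell_0/i$, properties (1) and (2) hold. Each $f_j$ vanishes on the range of $T_i$. So, for large $i$,
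$$\|z\|\le C,\qquad|\langle x(t),f_j\rangle|\le C,$$
with $C$ independent of $\sigma$, while the end point of $x$ has norm greater than $1/(2\sigma)$. Multiply $x,w,z$ by $\delta/(2C)$. If $\sigma$ was chosen small enough, we obtain (3) and (4). ∎

We can now prove the main theorem.

**Theorem 5.2.** *Let $E$ be an infinite dimensional, uniformly convex and uniformly smooth Banach space, and let $\{\lambda_n\}$ satisfy* (1.3). *Then the following are equivalent:*

(1) *$E$ is a Hilbert space;*

(2) *for every maximal monotone operator $A$ with $A^{-1}0\ne\emptyset$ and every $x_0\in E$, the sequence $x_n=J_{\lambda_n}x_{n-1}$ converges weakly to a point of $A^{-1}0$;*

(3) *for every such $A$ and $x_0$, this sequence is bounded.*

*Proof.* The implication (1) ⇒ (2) is Rockafellar's theorem [17], and (2) ⇒ (3) is clear.

Assume (3), which is property (B), and suppose that $E$ is not a Hilbert space. By the Jordan–von Neumann theorem, $E$ contains a plane $F$ which is not Euclidean. Fix $\ell\in E^*\setminus\{0\}$ vanishing on $F$.

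We construct terminal chains $\mathcal C_1,\mathcal C_2,\dots$, each extending the preceding one. Their end points $z_k$ will satisfy $\|z_{k+1}-z_k\|\le2^{-k}$, and $\mathcal C_{k+1}$ will contain a point of norm greater than $k$. Let $\mathcal C_1$ be any terminal chain.

Given $\mathcal C_k$, use Lemma 3.1 to extend it to a terminal chain $x_0,\dots,x_n$ such that $\|x_n-z_k\|<2^{-k-1}$ and $w_n$ is a positive multiple of $\ell$. Choose $\delta\in(0,2^{-k-1})$ with
$$\delta(1+\|w_j\|)<\langle x_j-x_n,w_j\rangle,\qquad1\le j<n.$$
Apply Lemma 5.1 with $f_j=w_j$ and $R=k+\|x_n\|$. The resulting arc and point $z$ satisfy (a), (b) and (c) of Lemma 3.3 for some $\mu>0$. So the chain extends to a chain $x_0,\dots,x_m$ with $\|x_m\|>k$ which satisfies (3.3). By Lemma 3.2, this extends to a terminal chain $\mathcal C_{k+1}$ ending at $z_{k+1}=x_n+z$. The construction is complete.

The union of the chains is an unbounded sequence $\{x_j\}$, and $\{(x_j,w_j)\}$ is monotone. Let $z_\infty=\lim_kz_k$. For each $j$, we have $\langle x_j-z_k,w_j\rangle>0$ for all large $k$. Hence $\langle x_j-z_\infty,w_j\rangle\ge0$. So the set (2.2), with $z=z_\infty$, is monotone. Thus $\{x_j\}$ is an unbounded proximal sequence of a maximal monotone operator having a zero. This contradicts (3). ∎

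**Corollary 5.3.** *Let $E$ be as in Theorem 5.2. Then $E$ is a Hilbert space if and only if every firmly metric operator $T:E\to E$ with a fixed point has bounded orbits.*

*Proof.* In a Hilbert space, (1.2) implies that $T$ is nonexpansive. Conversely, the resolvent $J_1$ of a maximal monotone operator $A$ is firmly metric, and its set of fixed points is $A^{-1}0$. Apply Theorem 5.2 with $\lambda_n=1$. ∎

## 6. Finite Dimensional Spaces and Linear Operators

Some restriction on the dimension is needed in Theorem 5.2. To show this, we use the classical fact that the antinorm of a plane reverses orthogonality; see [10].

**Theorem 6.1.** *Let $E$ be a smooth and strictly convex plane, let $A$ be maximal monotone with $A^{-1}0\neq\emptyset$, and let $\inf\lambda_n>0$. Then every proximal sequence of $A$ converges to a zero of $A$.*

*Proof.* Let $S:E\to E^*$ be a linear isomorphism with $\langle y,Sy\rangle=0$ for all $y$. For nonzero $u$ and $y$,
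$$\langle y,Ju\rangle=0\iff Ju\in\mathbb RSy\iff u\in\mathbb RJ^{-1}Sy\iff\langle J^{-1}Sy,Su\rangle=0.$$
The two pairings are continuous and odd in $y$, and both are positive at $y=u$. So they always have the same sign.

Take $z\in A^{-1}0$, $y=x_n-z$ and $u=x_{n-1}-x_n$. Monotonicity gives $\langle y,Ju\rangle\ge0$. Hence
$$\|S(x_{n-1}-z)\|^2\ge\|Sy\|^2+2\langle J^{-1}Sy,Su\rangle\ge\|S(x_n-z)\|^2.$$
Thus $\{x_n\}$ is bounded, and $w_n\to0$ by Lemma 2.5. Any cluster point is therefore a zero. Using it as $z$ gives convergence. ∎

Let $\mathbb T$ be the circle with normalized measure, and let $V$ be the five dimensional space of trigonometric polynomials of degree at most $2$. Write $v_t=v(\cdot+t)$ and $\psi_p(s)=|s|^{p-2}s$, where $1<p<\infty$.

Near a polynomial having only simple zeros, the functions $|v|^{p-2}$ are uniformly integrable. Hence $\psi_p:V\to L^1(\mathbb T)$ is $C^1$ there. In particular,
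$$\frac d{d\beta}\Big|_{\beta=0}\overline{\psi_p(\cos\theta+\beta\cos2\theta)}=\frac{(p-1)(p-2)}p\ \overline{|\cos\theta|^{p-2}}.$$
So, if $p\ne2$ and $\beta\neq0$ is small, then
$$v=\cos\theta+\beta\cos2\theta\quad\text{satisfies}\quad\overline{\psi_p(v)}\ne0. \tag{6.1}$$
Let $V_p$ denote $V$ with the norm of $L^p(\mathbb T)$. This norm tends to a Euclidean norm as $p\to2$.

**Theorem 6.2.** *Let $1<p<\infty$, $p\ne2$, and let $\{\lambda_n\}$ satisfy* (1.3). *On the seven dimensional space $E=V_p\oplus_2\ell_2^2$ there is a maximal monotone operator which has a zero and an unbounded proximal sequence.*

*Proof.* Suppose that $E$ has property (B). Write $E=E_1\oplus_2\mathbb R$, where $E_1=V_p\oplus_2\mathbb R$. By considering the operators $(x,\tau)\mapsto Ax\times\{0\}$, we see that $E_1$ also has property (B).

Take $v$ as in (6.1) and let $u$ be its odd primitive. For $t\ge0$, put
$$x(t)=(u-u_t,\ e^{-t}-1),\qquad w(t)=(J_{V_p}v_t,\ e^{-t}).$$
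Then $x$ is bounded and $x'=-J^{-1}w$. The curve $w$ is smooth, because $\langle y,J_{V_p}v_t\rangle=\langle y_{-t},J_{V_p}v\rangle$ for $y\in V$.

After a translation by $-(s+t)/2$, the function $u_t-u_s$ is even and $\psi_p(v_t)-\psi_p(v_s)$ is odd. Hence
$$\langle x(t)-x(s),w(t)-w(s)\rangle=(e^{-t}-e^{-s})^2.$$
So $(x,w)$ is an arc in $E_1$ on every interval $[0,T]$. By (6.1), $\langle1,J_{V_p}v_t\rangle$ is a nonzero constant. Thus, for a suitable constant function $M$, the point $z=(M,-1)$ satisfies $\langle x(t)-z,w(t)\rangle>1$ for all $t\geq0$. Let $\ell$ be the last coordinate functional of $E_1$. Then $\langle x',\ell\rangle<0$ and $\langle z,\ell\rangle<0$.

We build chains in $E_1$ inductively. Start with any terminal chain, a closed ball $B_0$ centered at its end point, $\mu_0=1$ and $m_0=0$. Suppose that the current terminal chain ends at the center of $B_{k-1}$.

By Lemma 3.1, extend it to a terminal chain $x_0,\dots,x_n$ which ends in the interior of $B_{k-1}$ and for which $w_n$ is a positive multiple of $\ell$. Choose $s>0$ so small that $sx$ and $sz$ satisfy (b) of Lemma 3.3 for all $t\ge0$, and that $x_n+sz$ is interior to $B_{k-1}$. Apply Lemma 3.3 to $(sx,sw)$ and $sz$, with $\mu=s^2$ and $T=2/s^2$. For small $\varepsilon$, put $m_k=m$ and $\mu_k=\varepsilon s^2$. Then
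$$\mu_k<\mu_{k-1},\qquad\mu_k\sum_{m_{k-1}<j\le m_k}\lambda_j\ge s^2t_m\ge1.$$
By (3.3), there is a closed ball $B_k\subset B_{k-1}$, centered at $x_n+sz$, such that $\langle x_j-y,w_j\rangle\ge\mu_k$ for all $y\in B_k$ and $1\le j\le m_k$. By Lemma 3.2, extend the chain to a terminal chain ending at the center of $B_k$.

Take $z_\infty\in\bigcap_kB_k$, and put $\nu_j=\mu_k$ for $m_{k-1}<j\le m_k$. Then $\{\nu_j\}$ is nonincreasing, $\sum\lambda_j\nu_j=\infty$, and $\langle x_j-z_\infty,w_j\rangle\ge\nu_j$.

Define $0=\tau_0<\tau_1<\cdots$ by $\tau_j(\tau_j-\tau_{j-1})=\lambda_j\nu_j$. Since $\tau_j^2-\tau_{j-1}^2\ge\lambda_j\nu_j$, we have $\tau_j\to\infty$. The numbers
$$\sigma_j=(\tau_j-\tau_{j-1})/\lambda_j=\nu_j/\tau_j$$
are nonincreasing. Hence the pairs $((x_j,\tau_j),(w_j,-\sigma_j))$ form a monotone set in $E\times E^*$, and they satisfy (2.1). Moreover,
$$\langle(x_j,\tau_j)-(z_\infty,0),\ (w_j,-\sigma_j)\rangle\ge\nu_j-\tau_j\sigma_j=0.$$
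By (2.2), $\{(x_j,\tau_j)\}$ is an unbounded proximal sequence of a maximal monotone operator having a zero. This contradicts (B). ∎

A bounded linear operator $A:E\to E^*$ is *skew* if $\langle x,Ax\rangle=0$ for all $x$. Such an operator is maximal monotone and has the zero $0$.

**Theorem 6.3.** *Let $E=L^p[0,1]$, where $1<p<\infty$ and $p\ne2$. Let $0<a\le\lambda_n\le b$ and $0\le\alpha_n\le\alpha<1$. Then there are a compact skew linear operator $A:E\to E^*$ and $x_0\in E$ such that*
$$x_n=\alpha_nx_{n-1}+(1-\alpha_n)J_{\lambda_n}x_{n-1}$$
*is unbounded.*

*Proof.* Let $q=p/(p-1)$ and $\psi=\psi_q$. Take $v=\cos\theta+\beta\cos2\theta$ with small $\beta\ne0$, so that its zeros are simple. Let $\sum c_j\cos j\theta$ be the Fourier series of $\psi(v)$. We have $c_0\ne0$ by (6.1), and $c_1\ne0$ by continuity. Also $c_2\ne0$, since $c_2$ is strictly increasing in $\beta$ and vanishes at $\beta=0$.

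Put $b_1=-1/c_1$ and $b_2=-2\beta/c_2$. Define $B:L^p(\mathbb T)\to L^q(\mathbb T)$ by
$$B\sin j\theta=b_j\cos j\theta,\qquad B\cos j\theta=-b_j\sin j\theta\qquad(j=1,2),$$
and let $B$ annihilate all other frequencies. Then $B$ is skew, has rank four and commutes with translations. With $y_0=-c_1\sin\theta-\frac12c_2\sin2\theta$, we have
$$By_0=v,\qquad\frac d{dt}v_t=-B\psi(v_t). \tag{6.2}$$
Let $U\subset V\setminus\{0\}$ be a compact neighborhood of $\{v_t:t\in\mathbb R\}$ on which $\psi:U\to L^1$ is Lipschitz and $|\overline{\psi(\cdot)}-c_0|\le|c_0|/2$.

Identify $E$ isometrically with the $\ell^p$-sum of countably many copies of $L^p(\mathbb T)$. Put
$$A=\bigoplus_{k\geq1}\varepsilon_kB,\qquad x_0=(2^{-k}y_0)_{k\geq1},$$
where $\varepsilon_k\in(0,2^{-k})$ will be chosen below. Then $A$ is compact and skew. Superscripts $k$ denote components.

Let $z_n=J_{\lambda_n}x_{n-1}$ and, in this proof, $w_n=Az_n$. Then
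$$w_n+\lambda_nAJ^{-1}w_n=Ax_{n-1},\qquad(J^{-1}w_n)^k=\|w_n\|^{2-q}\psi(w_n^k),$$
where $J^{-1}0=0$. Pairing the $k$-th component with $\psi(w_n^k)$ gives $\|w_n^k\|\le\|(Ax_{n-1})^k\|$. Since $Ax_n$ is a convex combination of $Ax_{n-1}$ and $w_n$, induction yields
$$\|w_n^k\|\le2^{-k}\varepsilon_k\|v\|_q,\qquad\|w_n\|\le\|v\|_q.$$
Fix $k$, and put $y_n=2^kx_n^k$ and $\tilde y_n=2^kz_n^k$. Treating $q\ge2$ and $q<2$ separately, we obtain
$$\|\tilde y_n-y_{n-1}\|\le\delta_k:=2^kb\|v\|_q\,\varepsilon_k^{\min\{1,q-1\}}. \tag{6.3}$$

As long as $B\tilde y_n\in U$, we have
$$\tilde y_n=y_{n-1}-h_n\psi(B\tilde y_n),\qquad y_n=y_{n-1}-(1-\alpha_n)h_n\psi(B\tilde y_n),$$
where $h_n=2^k\lambda_n\|w_n\|^{2-q}(2^{-k}\varepsilon_k)^{q-1}$. In this range of $n$, the $h_n$ have a positive lower bound, and $h_n\le C\delta_k$ by (6.3). Here and below, $C$ does not depend on the $\varepsilon_i$.

Put $t_n=\sum_{j\le n}(1-\alpha_j)h_j$ and $d_n=\|By_n-v_{t_n}\|$. From (6.2) and (6.3),
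$$d_n\le d_{n-1}+C(t_n-t_{n-1})(d_{n-1}+\delta_k),\qquad d_0=0.$$
Hence $d_n\le\delta_ke^{Ct_n}$. Choose $\varepsilon_k$ so small that this estimate and (6.3) keep $B\tilde y_n$ in $U$ up to the first $n$ with $t_n\ge2\cdot4^k/|c_0|$. This choice does not depend on the other $\varepsilon_i$. For that $n$,
$$|\overline{y_n}|=\Big|\sum_{j\le n}(t_j-t_{j-1})\,\overline{\psi(B\tilde y_j)}\Big|\ge\frac{|c_0|t_n}2\ge4^k.$$
So $\|x_n\|\ge2^k$. Since $k$ is arbitrary, $\{x_n\}$ is unbounded. ∎

We do not know whether unbounded proximal sequences of operators having a zero occur in dimensions three to six. Our results also do not treat step sizes of geometric growth, or the case in which $A$ is required to be a subdifferential.
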